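# The Approximation Threshold for Minimal Latent Networks in Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When some processes of a vector autoregressive (VAR) model are latent, Salehkaleybar, Etesami, Kiyavash and Zhang proposed recovering the latent network from the lengths of the latent paths between observed processes, using as few latent nodes as possible. They proved that this is NP-hard when the number $n$ of observed processes grows. We ask whether it becomes easier when $n$ is small. Giving each observed process its own delay line is optimal up to a factor $n$. We show that, for every fixed $n\ge2$ and $\epsilon>0$, finding a network within a factor $n-\epsilon$ is NP-hard, even if the true latent sub-network is a single directed path. When the true network has at most one latent path of each length between two observed nodes, the problem remains NP-hard for $n=10$, and no constant factor is achievable for all fixed $n$ unless P = NP. In contrast, if the coefficients are known along with their supports, the number of latent processes in a minimal network is generically the rank of a Hankel matrix.

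## 1 Introduction

Studies of time series in economics and neuroscience often measure a handful of variables that interact through many unmeasured ones. Consider observed processes $\vec X(t)\in\mathbb R^n$ and latent processes $\vec Z(t)\in\mathbb R^m$ that satisfy

$$
\begin{bmatrix}\vec X(t+1)\\ \vec Z(t+1)\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}\vec X(t)\\ \vec Z(t)\end{bmatrix}
+\begin{bmatrix}\vec\omega_X(t+1)\\ \vec\omega_Z(t+1)\end{bmatrix}. \tag{1}
$$

Eliminating $\vec Z$ produces the coefficients $A_k^*=A_{12}A_{22}^{k-1}A_{21}$, $k\ge1$. Salehkaleybar et al. (2018) call their supports the *linear measurements*. They give conditions for estimating these supports, and then look for a network with the fewest latent nodes that is consistent with them.

Their NP-hardness proof for the second step takes $A_{22}=0$ and needs many observed processes. Their experiments on real data use between two and five. Moreover, their node-merging (NM) algorithm treats each connected class of observed nodes separately, so only the size of a class should matter. This raises a question: *can a minimal network be found, or approximated, efficiently when the classes are small?*

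**Contributions:** Let $l$ be the largest $k$ with $A_k^*\neq0$. The minimum number of latent nodes lies between $l$ and $nl$. We prove that, for every fixed $n\ge2$, it is NP-hard to distinguish the value $l$, attained by one directed path, from values of at least $nl-l^\epsilon$ (Theorem 1). Hence the best polynomial-time ratio for classes of size at most $c$ is exactly $c$, unless P = NP (Corollary 1).

We then turn to the assumption made for the NM algorithm, that there is at most one latent path of each length between two observed nodes. For $n=10^h$, we prove hardness of approximation below $(10/9)^h$ even when the true network is minimal and satisfies this assumption (Theorem 2).

Finally, we show that a minimal network, with or without latent cycles, is controllable and observable for almost all weights. Its size can therefore be read from the exact coefficients (Theorem 3). All proofs are in the appendix.

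**Related works:** When $A_{22}=0$, the problem is minimum biclique cover. That problem is hard to approximate within $n^{1-\epsilon}$ as $n$ grows, but admits ratio $o(n)$ (Chalermsook et al. 2014). It takes constant time for fixed $n$. With latent dynamics, both of these positive facts fail.

The general problem is a form of Boolean minimal realization (De Schutter et al. 1998) and of nondeterministic automaton minimization. The inapproximability results of Gruber and Holzer (2007) for automata use words over several letters, whereas a latent path carries no label other than its length. Liu (2026) proved that minimal positive realization is $\exists\mathbb R$-complete even with one input and one output. That result concerns exact numerical coefficients and networks with cycles, and gives no multiplicative gap. As in our Lemma 1, initial zero coefficients are used there to force structure.

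The closest reductions are those of Kim and Roush (2005) for factoring Boolean polynomials and of Abboud et al. (2024) for recognizing sumsets. Both establish exact NP-hardness for a single set of integers. We borrow the idea of encoding choices by sets with distinct pairwise sums, which appears in both. From the latter we also borrow the idea of masking sums that depend on the unknown solution. What we add is a gap between rank one and full rank for matrices of such sets, of every fixed size.

## 2 Problem Definition

We write $[a,b]$ for an interval of integers and $P+Q=\{p+q:p\in P,\ q\in Q\}$. A sum with the empty set is empty.

### 2.1 System Model

A *network* is the directed graph given by the support of $[0,A_{12};A_{21},A_{22}]$. Its *latent sub-network* is given by the support of $A_{22}$.

**Definition 1.** A *latent path* from an observed node $j$ to an observed node $i$, possibly equal to $j$, is a directed walk with at least one intermediate node and only latent intermediate nodes. Its *lag* is its length minus one. The *linear measurements* of the network are the matrix $S$ whose entry $S_{ij}$ is the set of lags of latent paths from $j$ to $i$.

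Barring cancellations, $k\in S_{ij}$ exactly when $[A_k^*]_{ij}\ne0$. Small positive weights realize any network as a stationary model (1) without cancellations.

Except in Section 5, the sets $S_{ij}$ are finite and not all empty, and $l$ is the largest lag. The input consists of the $n^2l$ bits specifying the supports of $A_1^*,\dots,A_l^*$. In a network with finite measurements, no node of a latent path lies on a latent cycle. Deleting the latent nodes that lie on no latent path therefore makes the latent sub-network acyclic.

**Definition 2.** A network is *consistent* with $S$ if its linear measurements are $S$. We denote by $\mu(S)$ the least number of latent nodes in a consistent network, and call a network attaining it *minimal*. A network is *unambiguous* if, for all $i,j,k$, it has at most one latent path of lag $k$ from $j$ to $i$.

Unambiguity is Assumption 3 of Salehkaleybar et al. (2018). The following bounds are elementary.

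**Proposition 1.** *We have $l\le\mu(S)\le nl$, and a consistent network with $nl$ latent nodes can be built in polynomial time.*

In particular, the problem is trivial for $n=1$.

## 3 Rank of the Linear Measurements

In this section, we show that when all lags are close to $l$, the ratio $\mu(S)/l$ is governed by a notion of rank.

**Definition 3.** Let $B$ be an $n\times n$ matrix of finite subsets of $\mathbb Z^d$. A *rectangle* of $B$ is a list $R=(P_1,\dots,P_n;Q_1,\dots,Q_n)$ of possibly empty finite subsets of $\mathbb Z^d$ such that
$$R_{ij}:=P_i+Q_j\subseteq B_{ij}\qquad\text{for all }i,j.$$
It *touches* $i$ if $R_{ii}\ne\emptyset$. A family of rectangles is a *cover* if $B_{ij}=\bigcup_R R_{ij}$ for all $i,j$. The cover is *exact* if, for all $i,j$, each $b\in B_{ij}$ equals $p+q$ for exactly one choice of $R$, $p\in P_i$ and $q\in Q_j$. The least size of a cover is denoted by $\operatorname{rk}(B)$.

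This is the factor rank over Boolean Laurent polynomials. One rectangle can cover a whole column, so $\operatorname{rk}(B)\le n$. Adding a vector to all the $P_i$ and subtracting it from all the $Q_j$ changes no $R_{ij}$. We call this *translating* the rectangle.

Suppose the entries of $B$ lie in $[-H,H]^d$, with $H\ge1$, and are not all empty. Let
$$\lambda(x)=\sum_{s=1}^d x_s(4H+1)^{s-1},$$
and let $\beta$ and $\beta+D$ be the least and greatest values of $\lambda$ on the entries. For $l>D$, define
$$S_{ij}=\{\,l+\beta-\lambda(b):b\in B_{ij}\,\}. \tag{2}$$
All these lags lie in $[l-D,l]$, and $l$ occurs.

**Lemma 1.** *Let $S$ be given by (2).*

1. *A cover of $B$ with $r$ rectangles yields a consistent network whose latent sub-network consists of $r$ disjoint directed paths with $l$ nodes each. If the cover is exact, the network is unambiguous.*
2. *$\mu(S)\ge(l-D)\operatorname{rk}(B)$.*

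For example, the measurements $S_{11}=\{l\}$, $S_{12}=S_{21}=\{l-1\}$, $S_{22}=\{l-2\}$ have rank one and need only $l$ latent nodes. Changing $S_{22}$ to $\{l-1\}$ raises the rank to two, and at least $2l-2$ latent nodes are then needed.

Given a constant $\epsilon\in(0,1)$, we will take $l=(n(D+1))^{\lceil1/\epsilon\rceil}$. Lemma 1 then gives
$$\operatorname{rk}(B)=n\quad\Longrightarrow\quad\mu(S)\ge nl-l^\epsilon. \tag{3}$$
For fixed $n$ and $d$, the size of $S$ is polynomial in $H$.

## 4 Hardness of Learning the Unobserved Network

We use one external hardness result (Feige et al. 1996; Arora and Safra 1998). For every constant $g>1$, given a graph $\Gamma$ and an integer $\kappa$, it is NP-hard to decide whether the clique number $\omega$ of $\Gamma$ satisfies $\omega\ge\kappa$ or $\omega\le\kappa/g$. We may assume that $\kappa$ is at most the number of vertices.

Number the pairs in $[1,\kappa]\times V(\Gamma)$ as $w=1,\dots,N$, and let $\chi(w)$ be the first component of pair $w$. Two pairs are *compatible* if their first components differ and their second components are adjacent in $\Gamma$. Define the vectors
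$$u_w=(1,w,w^2,\chi(w)),\qquad v_w=(1,N-w,N^2-w^2,0),$$
and the sets
$$
\begin{aligned}
T&=\{(2,N,N^2,a):a\in[1,\kappa]\}, & E&=\{u_w+v_{w'}:w,w'\text{ compatible}\},\\
\bar U&=\{u_1,\dots,u_N\}\cup E, & \bar V&=\{v_1,\dots,v_N\}\cup\{0\}.
\end{aligned}
$$
We call the $\kappa$ elements of $T$ *targets*.

**Lemma 2.**

1. *If $\omega\ge\kappa$, there are sets $U\subseteq\bar U\setminus E$, $V\subseteq\bar V$ and $F\subseteq E$ such that $T\cup E$ is the disjoint union of $U+V$ and $F$, and the sums $u+v$ with $u\in U$, $v\in V$ are distinct.*
2. *If $P\subseteq\bar U$, $Q\subseteq\bar V$ and $P+Q\subseteq T\cup\bar U$, then $P+Q$ contains at most $\omega$ targets.*

### 4.1 Latent Sub-network Is a Directed Path

**Theorem 1.** *Fix $n\ge2$ and $\epsilon\in(0,1)$. Given linear measurements $S$ on $n$ observed nodes, it is NP-hard to distinguish the following cases:*

- *(a) $S$ comes from a network whose latent sub-network is a directed path with $l$ nodes, so that $\mu(S)=l$;*
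- *(b) $\mu(S)\ge nl-l^\epsilon$.*

The proof starts with a matrix of rank one and adds a copy of the targets to each diagonal entry. A large clique allows the original rectangle to absorb all $n$ copies. Without one, a rectangle that touches two indices covers few targets, so every index needs its own rectangle.

The *connected classes* of $S$ are the components of the graph that joins $i$ and $j$ when $S_{ij}\cup S_{ji}\neq\emptyset$.

**Corollary 1.** *Fix $c\ge2$ and consider linear measurements whose connected classes have at most $c$ nodes. A consistent network with at most $c\,\mu(S)$ latent nodes can be found in polynomial time. Unless P = NP, $c$ cannot be replaced by any smaller constant, even if the true latent sub-network is a directed path and $m\le n$.*

The directed tree recovery algorithm of Salehkaleybar et al. (2018) runs in polynomial time under three conditions: the latent sub-network is a directed tree, each latent leaf has an observed child shared with no other leaf, and each latent node has an observed parent of its own. The networks in case (a) satisfy the first two. Thus removing only the third condition makes delay lines the best possible algorithm in the worst case.

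### 4.2 At Most One Latent Path of Each Length

The construction for Theorem 1 hides the clique by realizing the same lag many times. One might therefore hope that unambiguous networks with few observed nodes are easy to learn. They are not.

**Theorem 2.** *Fix $h\ge1$ and $\epsilon\in(0,1)$, and let $n=10^h$. It is NP-hard to distinguish the following cases:*

- *(a) $S$ comes from an unambiguous minimal network whose latent sub-network consists of $9^h$ disjoint directed paths with $l$ nodes each;*
- *(b) $\mu(S)\ge nl-l^\epsilon$.*

Consequently, even when the true network is minimal and unambiguous, it is NP-hard to find a consistent network within any constant factor below $(10/9)^h>n^{0.045}$. In particular, unless P = NP, no polynomial-time algorithm can replace the NM algorithm on classes of size ten.

## 5 Counting Latent Processes from the Coefficients

The results above concern algorithms that see only the supports of the $A_k^*$. We now suppose that their exact values are available. In this section latent cycles are allowed, so the sets $S_{ij}$ may be infinite.

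**Theorem 3.** *Let $G$ be a minimal network with $m$ latent nodes. For all edge weights outside a proper algebraic subset, the block Hankel matrix*
$$\mathcal H_L=\big[A^*_{a+b-1}\big]_{a,b=1}^{L}$$
*has rank $m$ for every $L\ge m$. If the measurements are finite, $L=l$ suffices.*

It is classical that the Hankel rank is the least dimension of a real realization (Ho and Kalman 1966). Theorem 3 says that a network that is minimal for its supports is generically minimal in this sense too. Its proof combines Lin's criterion for structural controllability with an exchange of nonnegative factors, familiar from shift equivalence (Williams 1973).

Thus, if the true network is minimal and its weights are generic, $m$ is the rank of an $nl\times nl$ matrix. Once the coefficients are replaced by their supports, $m$ is NP-hard to estimate within any factor below $n$. Theorem 3 counts the latent processes but does not recover their edges.

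## 6 Conclusion and Future Work

We determined the approximation threshold for finding a minimal network from linear measurements: it equals the size of the largest connected class. Hardness begins with two observed processes and one latent path.

For unambiguous networks we did not determine the threshold. At $n=10^h$ it lies between $(10/9)^h$ and $10^h$, and the complexity for $2\le n\le9$ is open. It would also be useful to know whether generic coefficient values allow a minimal network to be constructed efficiently, and whether the count in Theorem 3 survives the bias of regression estimates.

## References

- Abboud, A.; Fischer, N.; Safier, R.; and Wallheimer, N. 2024. Recognizing sumsets is NP-complete. arXiv:2410.18661.
- Arora, S., and Safra, S. 1998. Probabilistic checking of proofs: A new characterization of NP. *J. ACM* 45.
- Chalermsook, P.; Heydrich, S.; Holm, E.; and Karrenbauer, A. 2014. Nearly tight approximability results for minimum biclique cover and partition. *ESA*.
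- De Schutter, B.; Blondel, V.; de Vries, R.; and De Moor, B. 1998. On the boolean minimal realization problem in the max-plus algebra. *Systems & Control Letters* 35.
- Feige, U.; Goldwasser, S.; Lovász, L.; Safra, S.; and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.
- Gruber, H., and Holzer, M. 2007. Inapproximability of nondeterministic state and transition complexity assuming P ≠ NP. *DLT*.
- Ho, B. L., and Kalman, R. E. 1966. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14.
- Karchmer, M.; Kushilevitz, E.; and Nisan, N. 1995. Fractional covers and communication complexity. *SIAM J. Discrete Math.* 8.
- Kim, K. H., and Roush, F. W. 2005. Factorization of polynomials in one variable over the tropical semiring. arXiv:math/0501167.
- Lin, C.-T. 1974. Structural controllability. *IEEE Trans. Automatic Control* 19.
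- Liu, Z. 2026. The complexity of minimal positive realization. arXiv:2610.27962.
- Salehkaleybar, S.; Etesami, J.; Kiyavash, N.; and Zhang, K. 2018. Learning vector autoregressive models with latent processes. *AAAI*. arXiv:1702.08575.
- Shields, R. W., and Pearson, J. B. 1976. Structural controllability of multiinput linear systems. *IEEE Trans. Automatic Control* 21.
- Williams, R. F. 1973. Classification of subshifts of finite type. *Annals of Mathematics* 98.

## Appendix A. Proof of Proposition 1

A latent path of lag $l$ repeats no latent node, since otherwise there would be arbitrarily large lags. Hence $\mu(S)\ge l$.

For the upper bound, give each observed node $j$ a delay line $j\to z_{j,1}\to\dots\to z_{j,l}$. Add the edge $z_{j,k}\to i$ exactly when $k\in S_{ij}$. ∎

## Appendix B. Proof of Lemma 1

**Part 1.** Take one directed path $z_1\to\dots\to z_l$ for each rectangle. If all $R_{ij}$ are empty, add no further edges to it. Otherwise, let $\alpha$ be the least value of $\lambda$ on $\bigcup_jQ_j$, and put
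$$e(q)=\lambda(q)-\alpha,\qquad f(p)=\lambda(p)+\alpha-\beta.$$
For $p\in P_i$ and $q\in Q_j$, we have $e(q)\ge0$ and
$$e(q)+f(p)=\lambda(p+q)-\beta\in[0,D].$$
Choosing $q$ with $e(q)=0$ shows that $f(p)\ge0$.

Add the edges $j\to z_{1+e(q)}$ for $q\in Q_j$ and $z_{l-f(p)}\to i$ for $p\in P_i$. Since $D<l$, we always have $1+e(q)\le l-f(p)$. Each pair $(p,q)$ therefore gives one latent path from $j$ to $i$, of lag $l+\beta-\lambda(p+q)$, and there are no other latent paths. So the network is consistent with $S$. As $\lambda$ is injective on each $B_{ij}$, an exact cover gives an unambiguous network.

**Part 2.** Take a consistent network and delete the latent nodes that lie on no latent path. Define the *depth* of a latent node $z$ as the least number of latent nodes, including $z$, on a path from an observed node to $z$.

The first latent node of a latent path has depth one, and depth increases by at most one along each edge. The last latent node has an observed child, so its depth is itself a lag and is at least $l-D$. Thus every latent path contains a node of depth $s$, for each $s\in[1,l-D]$.

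For a latent node $z$, consider paths whose intermediate nodes are all latent. Let $Q_j^z$ be the set of lengths of such paths from $j$ to $z$. Let $P_i^z$ be the set of lengths, minus one, of such paths from $z$ to $i$. Then $P_i^z+Q_j^z\subseteq S_{ij}$. By the previous paragraph, the nodes of depth $s$ give a cover of $S$.

It remains to lift this cover to $B$. For a lag $k$ occurring in $S$, let $\xi(k)\in[-H,H]^d$ be the vector that corresponds to it in (2). Fix $z$, choose $p_0\in\bigcup_iP_i^z$ and $q_0\in\bigcup_jQ_j^z$, and set
$$\hat p=\xi(p+q_0),\qquad \hat q=\xi(p_0+q)-\xi(p_0+q_0).$$
We have $(p+q_0)+(p_0+q)=(p+q)+(p_0+q_0)$, and $\lambda$ is injective on $[-2H,2H]^d$. Hence
$$\xi(p+q_0)+\xi(p_0+q)=\xi(p+q)+\xi(p_0+q_0),$$
that is, $\hat p+\hat q=\xi(p+q)$. The lifted rectangles therefore cover $B$. Each of the $l-D$ depths contains at least $\operatorname{rk}(B)$ nodes. ∎

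## Appendix C. Proof of Lemma 2

The sum $u_w+v_w$ is the target with last coordinate $\chi(w)$. For $w\ne w'$, the sum $u_w+v_{w'}$ is not a target. It determines $w-w'$ and $w^2-w'^2$, and hence $(w,w')$. In particular, $T\cap\bar U=\emptyset$.

**Part 1.** A clique of size $\kappa$ gives a pairwise compatible set $K$ on which $\chi$ takes each value once. Put
$$U=\{u_w:w\in K\},\qquad V=\{v_w:w\in K\},\qquad F=E\setminus(U+V).$$
The sums with $w=w'$ give each target once. The other sums are distinct elements of $E$.

**Part 2.** Let $K=\{w:u_w\in P,\ v_w\in Q\}$. For distinct $w,w'\in K$, the sum $u_w+v_{w'}$ lies in $T\cup\bar U$, has first coordinate $2$, and is not a target. So it lies in $E$, and $w,w'$ are compatible. Therefore $|K|\le\omega$.

Suppose $p+q$ is a target. Then $q\ne0$ because $T\cap\bar U=\emptyset$, so $q=v_{w'}$ for some $w'$. The first coordinate forces $p=u_w$ for some $w$, and the second forces $w=w'$. Thus $P+Q$ contains at most $|K|$ targets. ∎

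## Appendix D. Proof of Theorem 1

We construct a matrix $B$ that has rank one if $\omega\ge\kappa$ and rank $n$ if $\omega\le\kappa/(16n^2)$. Its entries lie in $\mathbb Z^9$ and have coordinates polynomial in $N$. Lemma 1 and (3) then give the theorem.

**Construction.** Write a point of $\mathbb Z^9$ as $(s,y)$, with *level* $s\in\mathbb Z$ and *payload* $y\in\mathbb Z^8$. For $i,j\in[1,n]$ and $x\in\mathbb Z^4$, put
$$\phi_i(x)=(x,ix),\qquad o_i=2i-1,\qquad I=[-6n,6n],\qquad J_j=I\setminus\{0,\pm o_j\}.$$
Define
$$
\begin{aligned}
P_i^\circ&=\{\pm o_i\}\times\phi_i(\bar U),\\
Q_j^\circ&=\big(J_j\times\phi_j(\bar V)\big)\cup\big(\{\pm o_j\}\times\{0\}\big),\\
T_i&=\{0\}\times\phi_i(T).
\end{aligned}
$$
Let $B_{ij}=P_i^\circ+Q_j^\circ$ for $i\ne j$, and let $B_{ii}=(P_i^\circ+Q_i^\circ)\cup T_i$. The matrix has four properties.

- **(B1)** All levels lie in $[-8n+1,8n-1]$.
- **(B2)** For $i\ne j$, the payloads of $B_{ij}$ lie in $\phi_i(\bar U)+\phi_j(\bar V)$. The payloads of $B_{ii}$ lie in $\phi_i(\mathbb Z^4)$.
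- **(B3)** The payloads at level $0$ of $B_{ii}$ form the set $\phi_i(T\cup\bar U)$.
- **(B4)** For $s\in I$, the entry $B_{ij}$ contains $\{s\}\times(\phi_i(\bar U)+\phi_j(\bar V))$, unless $i=j$ and $s=0$.

The first three follow directly from the definitions and $0\in\bar V$.

For (B4), it suffices that $s-o_i$ or $s+o_i$ lies in $J_j$. By symmetry, assume $s\ge0$, and suppose neither does. As $s-o_i\in I$, we get $s-o_i\in\{0,\pm o_j\}$. Then $0<s+o_i\le o_j+2o_i<6n$, so $s+o_i=o_j$. Subtracting gives $2o_i\in\{0,o_j,2o_j\}$. Since $o_i>0$ and $o_j$ is odd, we conclude that $i=j$ and $s=0$.

**A large clique gives rank one.** Take $U,V$ from Lemma 2 and put
$$P_i=P_i^\circ\cup(\{0\}\times\phi_i(U)),\qquad Q_j=Q_j^\circ\cup(\{0\}\times\phi_j(V)).$$
Every sum that uses an added point has level in $I$ and payload in $\phi_i(\bar U)+\phi_j(\bar V)$. By (B4), it belongs to $B_{ij}$, except possibly when $i=j$ and its level is $0$.

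The sets $P_i^\circ$ and $Q_i^\circ$ have no points at level $0$. So the exceptional sums are exactly $\{0\}\times\phi_i(U+V)$. Since $T\subseteq U+V\subseteq T\cup E$, these sums include $T_i$, and they lie in $B_{ii}$ by (B3). Hence $P_i+Q_j=B_{ij}$ for all $i,j$.

**Small cliques give rank $n$.** We claim that if a rectangle $R$ touches $b$, then
$$|R_{aa}\cap T_a|\le16n\omega\qquad\text{for every }a\ne b. \tag{4}$$
Translate $R$ so that $0\in Q_b$, and choose $p_0\in P_b\subseteq B_{bb}$. Define the linear map $\pi:\mathbb Z\times\mathbb Z^4\times\mathbb Z^4\to\mathbb Q^4$ by
$$\pi(s,x,x')=\frac{x'-bx}{a-b}.$$
It satisfies $\pi(s,\phi_a(x))=x$ and $\pi(s,\phi_b(x))=0$. In particular, $\pi(p_0)=0$ by (B2).

Since $P_a\subseteq B_{ab}$, properties (B1) and (B2) show that $P_a$ uses fewer than $16n$ levels and that $\pi(P_a)\subseteq\bar U$. Since $p_0+Q_a\subseteq B_{ba}$, property (B2) gives $\pi(Q_a)\subseteq\bar V$.

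For each $s$, let $P^s$ be the image under $\pi$ of the points of $P_a$ at level $s$. Let $Q^s$ be the image of the points of $Q_a$ at level $-s$. By (B3), $P^s+Q^s\subseteq T\cup\bar U$. By Lemma 2, this sumset contains at most $\omega$ targets. The map $\pi$ is a bijection from $T_a$ to $T$, and each point of $R_{aa}\cap T_a$ is mapped into some $P^s+Q^s$. Summing over $s$ proves (4).

Now suppose that at most $n-1$ rectangles cover $B$. There is an index $a$ such that no rectangle touches $a$ and only $a$. Every rectangle that meets $T_a$ then satisfies (4), so
$$\kappa=|T_a|\le16n(n-1)\omega<16n^2\omega.$$
Thus $\omega\le\kappa/(16n^2)$ implies $\operatorname{rk}(B)=n$. ∎

## Appendix E. Proof of Corollary 1

If a latent node lies on a latent path from $j$ to $i$ and on one from $j'$ to $i'$, then $S_{i'j}\ne\emptyset$. So all four nodes are in one class. Different classes therefore use disjoint sets of latent nodes, and $\mu$ is additive over classes. Applying Proposition 1 to each class that has a nonempty entry gives ratio $c$.

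For hardness, use Theorem 1 with $c$ observed nodes and $\epsilon=1/2$. Add $cl$ isolated observed nodes. This leaves $\mu$ unchanged and ensures $m\le n$.

Suppose a polynomial-time algorithm achieves ratio $c'<c$ in case (a). Run it within its time bound and check, in polynomial time, whether its output is consistent and has at most $c'l$ latent nodes. The check succeeds in case (a). It fails in case (b) once $cl-\sqrt l>c'l$, which excludes only finitely many inputs. Hence P = NP. ∎

## Appendix F. Proof of Theorem 2

**A matrix of size ten.** Index rows and columns by $\{0,\dots,8,*\}$. Define sets of rows $\rho_t$ and sets of columns $\sigma_t$ by the first three columns of the table. The last two columns will be used when $\omega\ge\kappa$.

| $t$ | $\rho_t$ | $\sigma_t$ | $P_*$ | $Q_*$ |
|---|---|---|---|---|
| 0 | 0, 6 | 0, 1, 2 | $U$ | $V$ |
| 1 | 1 | 1, 2, 3 | $F$ | $\{0\}$ |
| 2 | 2 | 2, 3, 4 | $U'$ | $\emptyset$ |
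| 3 | 3 | 3, 4, 5 | $U$ | $\emptyset$ |
| 4 | 4 | 4, 5, 0 | $F$ | $\emptyset$ |
| 5 | 5 | 5, 0, 1 | $U'$ | $\emptyset$ |
| 6 | 6, 7 | 6 | $\emptyset$ | $V'$ |
| 7 | 7, 8 | 7 | $\emptyset$ | $V$ |
| 8 | 8, 0 | 8 | $\emptyset$ | $V'$ |

The products $\rho_t\times\sigma_t$ are pairwise disjoint. Define a matrix $C$ of subsets of $\mathbb Z^4$ by
$$
\begin{aligned}
C_{ij}&=\{0\}&&\text{if }(i,j)\in\rho_t\times\sigma_t\text{ for some }t,\\
C_{*j}&=\bar U&&\text{for }j\in[0,5],\\
C_{i*}&=\bar V&&\text{for }i\in\{0,6,7,8\},\\
C_{1*}&=\{0\},\\
C_{**}&=T\cup E,
\end{aligned}
$$
with all other entries empty. This definition does not depend on any clique.

For $i\in[0,8]$ we have $C_{ii}=\{0\}$. The nonempty off-diagonal positions within $[0,8]^2$ are $(i,i+1)$ and $(i,i+2)$ modulo $6$ for $i\in[0,5]$, together with $(6,0)$, $(6,1)$, $(6,2)$, $(7,6)$, $(8,7)$ and $(0,8)$. No position occurs along with its transpose, so
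$$C_{ij}=\emptyset\ \text{ or }\ C_{ji}=\emptyset\qquad\text{for distinct }i,j\in[0,8]. \tag{5}$$

**An exact cover.** Suppose $\omega\ge\kappa$. Take $U,V,F$ from Lemma 2, and put $U'=\bar U\setminus(U\cup F)$ and $V'=\bar V\setminus V$. Rectangle $t$ has $P_i=\{0\}$ for $i\in\rho_t$ and $Q_j=\{0\}$ for $j\in\sigma_t$. Its sets $P_*,Q_*$ are given by the table, and its other sets are empty.

- Each nonempty entry within $[0,8]^2$ is covered once.
- Each $C_{*j}$ with $j\le5$ receives the disjoint sets $U,F,U'$ once each.
- Each $C_{i*}$ with $i\in\{0,6,7,8\}$ receives $V$ and $V'$ once each.
- The entry $C_{1*}$ receives $\{0\}$ once.
- The entry $C_{**}$ receives $U+V$ and $F$.

No other entry receives anything. By Lemma 2, these nine rectangles form an exact cover.

**A bound for every rectangle.** Put $X_i=\{0\}$ for $i\in[0,8]$ and $X_*=T$. For a rectangle $R$ of $C$, let $x_i(R)=|R_{ii}\cap X_i|/|X_i|$. We claim that
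$$\sum_i x_i(R)\le1+\omega/\kappa. \tag{6}$$
By (5), $R$ touches at most one index in $[0,8]$. If it touches none, the sum is at most one.

If it touches $i\in[0,8]$, translate it so that $0\in Q_i$. Then $P_i=\{0\}$, which gives
$$P_*\subseteq C_{*i}\subseteq\bar U,\qquad Q_*\subseteq C_{i*}\subseteq\bar V.$$
Since $P_*+Q_*\subseteq T\cup E$, Lemma 2 gives $x_*(R)\le\omega/\kappa$. This proves (6).

**Products.** We amplify the gap using the standard multiplicativity of fractional covers (Karchmer, Kushilevitz and Nisan 1995). For $\mathbf i,\mathbf j\in\{0,\dots,8,*\}^h$, define the Cartesian products
$$B_{\mathbf{ij}}=\prod_{s=1}^hC_{i_sj_s}\subseteq\mathbb Z^{4h},\qquad X_{\mathbf i}=\prod_{s=1}^hX_{i_s}.$$
Let $S$ be given by (2), with $l$ chosen as in (3).

Suppose $\omega\ge\kappa$. Products of the nine rectangles form an exact cover of $B$ of size $9^h$. Lemma 1 gives an unambiguous network with $9^hl$ latent nodes.

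To see that this network is minimal, note that all entries of $B$ have nonnegative coordinates and that $B_{\mathbf{ii}}=\{0\}$ for $\mathbf i\in[0,8]^h$. Thus $\beta=0$ and $l\in S_{\mathbf{ii}}$ for these indices. In any consistent network, choose a latent path of lag $l$ from $\mathbf i$ to itself for each of them. If the paths for distinct $\mathbf i,\mathbf j$ shared a latent node, both $S_{\mathbf{ij}}$ and $S_{\mathbf{ji}}$ would be nonempty, contradicting (5). Hence $\mu(S)\ge9^hl$, and we are in case (a).

Now suppose $\omega\le\kappa/g$, where the constant $g$ satisfies $(1+1/g)^h<n/(n-1)$. Let $R$ be a rectangle of $B$. For each $s$ and $i$, let $P_i^s$ be the union of the projections of the sets $P_{\mathbf i}$ with $i_s=i$ onto the $s$-th copy of $\mathbb Z^4$. Define $Q_j^s$ in the same way.

These sets form a rectangle $R^s$ of $C$, and $R_{\mathbf{ii}}\subseteq\prod_sR^s_{i_si_s}$. By (6),
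$$\sum_{\mathbf i}\frac{|R_{\mathbf{ii}}\cap X_{\mathbf i}|}{|X_{\mathbf i}|}\le\prod_{s=1}^h\sum_i x_i(R^s)<\frac n{n-1}.$$
Summed over the rectangles of a cover, the left side is at least $n$. A cover therefore has more than $n-1$ rectangles, and (3) puts us in case (b).

The consequence stated after the theorem follows by checking the output of an approximation algorithm, as in Appendix E. ∎

## Appendix G. Proof of Theorem 3

We use the following criterion (Lin 1974; Shields and Pearson 1976). Suppose that every latent node is reachable from an observed node, and that every set $W$ of latent nodes has at least $|W|$ distinct parents, observed or latent. Then, for all weights outside a proper algebraic subset, the matrix
$$\mathcal C_L=[A_{21},\,A_{22}A_{21},\,\dots,\,A_{22}^{L-1}A_{21}]$$
has rank $m$ for $L\ge m$.

A minimal network satisfies the first condition, since an unreachable latent node could be deleted.

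Suppose the second condition fails for a set $W$ with parent set $\mathcal P$. Give every edge weight one. Each row of $[A_{21},A_{22}]$ indexed by $W$ is a sum of unit row vectors indexed by $\mathcal P$. Stack these $|\mathcal P|$ unit vectors and the $m-|W|$ remaining rows into a matrix $[M_1,M_2]$. It has $m'=m-|W|+|\mathcal P|<m$ rows, and there is a nonnegative $m\times m'$ matrix $M$ with
$$A_{21}=MM_1,\qquad A_{22}=MM_2.$$
Consequently, for all $k\ge1$,
$$A_{12}A_{22}^{k-1}A_{21}=(A_{12}M)(M_2M)^{k-1}M_1.$$
All these matrices are nonnegative, so no cancellation occurs. The supports of $A_{12}M$, $M_2M$ and $M_1$ thus define a network with $m'$ latent nodes and the same measurements. This contradicts minimality, so $\mathcal C_L$ generically has rank $m$.

Reversing all edges gives a minimal network for the transposed measurements. Hence the matrix
$$\mathcal O_L=[A_{12};\,A_{12}A_{22};\,\dots;\,A_{12}A_{22}^{L-1}]$$
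also generically has rank $m$. Therefore $\mathcal H_L=\mathcal O_L\mathcal C_L$ has rank $m$ for $L\ge m$.

If the measurements are finite, then $A_k^*=0$ for $k>l$. For $L\ge l$, the matrix $\mathcal H_L$ is then $\mathcal H_l$ padded with zeros, so the two have the same rank. ∎
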